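\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Randomness Lower Bounds for the Littlewood-Offord Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Littlewood-Offord inequality of Erd\H{o}s says that for independent random signs $\eps_i$ and real numbers $|v_i|\ge 1$, the sum $\eps_1v_1+\cdots+\eps_nv_n$ lands within distance $1$ of a given target with probability $O(1/\sqrt n)$.
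S.~Rao obtained the same bound from $O(\sqrt n)$ random bits and asked for explicit constructions that use fewer.
We prove lower bounds for this problem, with coefficients of either sign.
Erd\H{o}s's proof allows the target to be an $\eta$-Lipschitz function of the signs, and we show that for $0\le\eta\le 1/2$ the optimal seed length against such targets is $\Theta(\eta^2n+\log n)$.
So $\sqrt n$ is the correct order at $\eta=n^{-1/4}$, and $\Omega(n)$ bits are needed for any constant $\eta>0$.
The matching generator is explicit if $\log n$ is replaced by $\log n(\log\log n)^2$.
The lower bound yields a converse to Sperner's theorem: every family of $N\ge2$ finite sets, after taking symmetric differences with one fixed set, contains an antichain of size $\Omega(N/\sqrt{\log N})$.
For fixed targets, we show that the smallest sample space has between $\Omega(n^{3/2})$ and $O(n^{3/2}\log n)$ points.
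\end{abstract}

\maketitle

\section{Introduction}

Let $v_1,\ldots,v_n$ be real numbers of absolute value at least $1$, and let $\eps$ be uniform on $Q_n=\{-1,1\}^n$.
Sharpening a result of Littlewood and Offord~\cite{LO43}, Erd\H{o}s~\cite{E45} proved that for every target $x_0\in\R$,
\begin{equation}\label{eq:main}
\Pr[|\eps_1v_1+\cdots+\eps_nv_n-x_0|\le 1]\le \frac{C}{\sqrt n}.
\end{equation}
His proof rests on Sperner's theorem~\cite{S28}, and it uses only that the sum goes up by a definite amount whenever one $\eps_i$ is changed to agree with the sign of $v_i$.
Therefore Eq.~\eqref{eq:main} remains true if the target depends on $\eps$, as long as it moves at most half as fast as the sum.
Nonlinear statements of this kind are useful in combinatorics; see Fox, Kwan and Sauermann~\cite[Theorem 1.2]{FKS21}.

In his work on the Littlewood-Offord problem for Markov chains, S.~Rao~\cite[Theorem 1.4]{R21} used walks on expanders to construct a set $D\subseteq Q_n$ of size $2^{O(\sqrt n)}$ such that Eq.~\eqref{eq:main} holds for $\eps$ uniform on $D$, and he asked for smaller explicit sets.
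An earlier construction of Kabanets, Kane and Lu~\cite{KKL17} loses a polylogarithmic factor in the probability.
The generator for halfspaces of Gopalan, Kane and Meka~\cite{GKM18} gives Eq.~\eqref{eq:main} with seed length $O(\log n(\log\log n)^2)$.
All of these are upper bounds, and all concern a fixed target.
We know of no earlier work on lower bounds.
Lower bounds for fooling a class of tests do not directly apply, since Eq.~\eqref{eq:main} does not ask any probability to be close to its value under the uniform distribution.

In this work we determine, up to a constant factor, how much randomness Eq.~\eqref{eq:main} requires as a function of the speed of the target.
We use the following notation throughout.

\begin{setting}\label{setting}
Let $\eps$ be a random vector in $Q_n$ with an arbitrary distribution $\nu$, and let $H=\sum_x\nu(x)\ln(1/\nu(x))$ be its entropy.
Call $g:Q_n\to\R$ $\eta$-Lipschitz if $|g(x)-g(y)|\le\eta\|x-y\|_1$ for all $x,y$.
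Define
\[
\rho_\eta(\eps)=\sup_{v,g}\ \Pr[|\eps_1v_1+\cdots+\eps_nv_n-g(\eps)|\le 1],
\]
where $v\in\R^n$ satisfies $|v_i|\ge1$ for all $i$ and $g$ is $\eta$-Lipschitz.
\end{setting}

Fixed targets are the case $\eta=0$.
For uniform $\eps$ and $\eta\le1/2$, Erd\H{o}s's argument gives $\rho_\eta(\eps)\le3/\sqrt n$.
It matters that the $v_i$ may have either sign.
Theorem 1.4 of~\cite{R21} is stated for $v_i\ge1$, but its proof uses only $|v_i|\ge1$.
For positive coefficients alone, any chain of $\lceil\sqrt n\,\rceil$ points in $Q_n$ would already satisfy Eq.~\eqref{eq:main}.

Our main result says that a distribution of small entropy always concentrates near some slowly moving target.
The bound does not involve $n$.

\begin{theorem}\label{thm:lower}
In Setting~\ref{setting}, for every $\eta>0$ there are $v\in Q_n$ and an $\eta$-Lipschitz $g$ such that
\[
\E\big[(\eps_1v_1+\cdots+\eps_nv_n-g(\eps))^2\big]\le\frac{16H}{\eta^2}.
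\]
Consequently $\rho_\eta(\eps)\ge(1+48H/\eta^2)^{-1/2}$.
\end{theorem}

For example, if $\eps$ takes $2^{O(\sqrt n)}$ values as in~\cite{R21}, then $\rho_{1/2}(\eps)=\Omega(n^{-1/4})$.
The case $\eta=1/2$ also has a purely combinatorial consequence.

\begin{corollary}\label{cor:sperner}
For every family $\mathcal F$ of $N\ge1$ subsets of $[n]$, there is a set $T\subseteq[n]$ such that $\{A\triangle T: A\in\mathcal F\}$ contains an antichain of size at least $N/\sqrt{1+768\ln N}$.
\end{corollary}

By Sperner's theorem this is tight up to the constant for the family of all subsets, and a chain shows that $T$ cannot be omitted.
In particular, a family that satisfies Sperner's density bound $O(1/\sqrt n)$ for every $T$ has $2^{\Omega(n)}$ members.
The closest questions we know concern antichains in convex families and downsets, with no translation; see Daykin and Frankl~\cite{DF83} and Duffus, Howard and Leader~\cite{DHL19}.
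In the opposite direction to Theorem~\ref{thm:lower}, A.~Rao and Yehudayoff~\cite{RY18} showed that on any set of size $2^{\Omega(n)}$, the sum has point probabilities $O(1/\sqrt n)$ for most $v\in Q_n$.

Theorem~\ref{thm:lower} says nothing about fixed targets.
For these, a separate argument determines the size of the smallest sample space up to a logarithmic factor.

\begin{theorem}\label{thm:fixed}
In Setting~\ref{setting}, if $\eps$ takes $N$ values, then $\rho_0(\eps)\ge(48N)^{-1/3}$.
In particular, $\rho_0(\eps)\le C/\sqrt n$ forces $N\ge n^{3/2}/(48C^3)$.
Conversely, for $n\ge2$ there exists a multiset of $\lceil n^{3/2}\ln n\rceil$ points of $Q_n$ whose uniform distribution has $\rho_0=O(1/\sqrt n)$.
\end{theorem}

Finally, we show that the two lower bounds together give the right seed length for every $\eta\le1/2$.
A \emph{generator} is a map from a finite set $\Omega$ to $Q_n$, evaluated at a uniformly random point.
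Its \emph{seed length} is $\log_2|\Omega|$, and it is \emph{explicit} if it can be computed in time polynomial in $n$.

\begin{theorem}\label{thm:prg}
There is a universal constant $C_0$ such that for all $n\ge4$ and $0\le\eta\le1/2$, there is a generator with seed length $O(\eta^2n+\log n)$ whose output satisfies $\rho_\eta(\eps)\le C_0/\sqrt n$.
There is an explicit such generator with seed length $O(\eta^2n+\log n(\log\log n)^2)$.
\end{theorem}

The output of a generator has $H\le\ln|\Omega|$ and $N\le|\Omega|$, and $\rho_\eta\ge\rho_0$.
So for each fixed $C\ge C_0$, all large $n$ and all $0\le\eta\le1/2$, the least seed length that achieves $\rho_\eta\le C/\sqrt n$ is
\[
\Theta(\eta^2n+\log n),
\]
with implied constants depending only on $C$.
The seed length $O(\sqrt n)$ of~\cite{R21} is thus attainable exactly when $\eta=O(n^{-1/4})$.

\subsection{Future Work}

We do not know whether the factor $\ln n$ in Theorem~\ref{thm:fixed} is needed, and our sample space of size $n^{3/2}\ln n$ is not explicit.
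It would also be interesting to find the best constant in Corollary~\ref{cor:sperner}.

The target in Theorem~\ref{thm:lower} is built from the whole distribution of $\eps$.
One can ask for the optimal seed length when the target must also be simple, for example a polynomial of given degree.

\section{Preliminaries}

We write $d(x,y)=\|x-y\|_1/2$ for the Hamming distance on $Q_n$, and $\log$ for the logarithm in base $2$.
In the proofs, $C$ denotes a universal constant that may change from line to line.
We use the standard estimates
\begin{equation}\label{eq:binom}
\frac1{\sqrt{2(k+1)}}\le 2^{-k}\binom{k}{\lfloor k/2\rfloor}\le\frac1{\sqrt{k+1}}\qquad(k\ge0).
\end{equation}
For $v\in Q_n$, let $v^{\oplus i}$ be $v$ with its $i$th coordinate negated.
The Efron-Stein inequality~\cite[Theorem 3.1]{BLM13} says that for $U:Q_n\to\R$ and uniform $v$,
\begin{equation}\label{eq:es}
\Var U(v)\le\frac12\sum_{i=1}^n\E\big[(U(v)-U(v^{\oplus i}))_+^2\big].
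\end{equation}
The following standard fact turns a second moment bound into concentration.

\begin{claim}\label{claim:pigeon}
If a real random variable $F$ takes finitely many values and $a>0$, then $F$ lies in some interval $[t,t+a)$ with probability at least $(1+12\E[F^2]/a^2)^{-1/2}$.
\end{claim}
\begin{proof}
Let $p$ be the largest probability of such an interval, and let $U$ be independent of $F$ and uniform on $[-a/2,a/2]$.
Then $F+U$ has density at most $p/a$.
Among such densities, the centered uniform one has the least second moment.
Hence $\E[F^2]+a^2/12\ge a^2/(12p^2)$.
\end{proof}

A \emph{bell} is a finite sum $\Psi=\sum_kc_k\mathbf 1_{[-w_k,w_k]}$ with $c_k,w_k\ge0$.
Its \emph{height} is $\Psi(0)=\sum_kc_k$ and its \emph{mass} is $\int_\R\Psi=2\sum_kc_kw_k$.

\section{Moving targets for independent random variables}

We first record Erd\H{o}s's argument~\cite{E45} in the form needed later.
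Call $F:Q_k\to\R$ \emph{$a$-steep} if there is $\sigma\in Q_k$ such that changing any one coordinate $x_i$ from $-\sigma_i$ to $\sigma_i$ always increases $F(x)$ by at least $a$.

\begin{lemma}\label{lem:erdos}
Let $a>0$, let $F:Q_k\to\R$ be $a$-steep, and let $X$ be uniform on $Q_k$.
For every interval $I$ of length $|I|$, and every bell $\Psi$ of height $h$ and mass $u$,
\[
\Pr[F(X)\in I]\le\frac{1+|I|/a}{\sqrt{k+1}}
\qquad\text{and}\qquad
\E[\Psi(F(X))]\le\frac{h+u/a}{\sqrt{k+1}}.
\]
\end{lemma}
\begin{proof}
Identify $x$ with the set $\{i:x_i=\sigma_i\}$.
The points with $F(x)\in[t,t+a)$ form an antichain, so by Sperner's theorem and Eq.~\eqref{eq:binom} they have probability at most $1/\sqrt{k+1}$.
At most $1+|I|/a$ such intervals cover $I$.
The second bound follows from the first by linearity.
\end{proof}

If $|v_i|\ge1$ for all $i$ and $g$ is $\frac12$-Lipschitz, then $\ip vx-g(x)$ is $1$-steep.
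So for uniform $X\in Q_n$,
\begin{equation}\label{eq:uniform}
\rho_\eta(X)\le 3/\sqrt n\qquad(0\le\eta\le1/2).
\end{equation}

\section{Moving targets for random variables of small entropy}

In this section we prove Theorem~\ref{thm:lower} and Corollary~\ref{cor:sperner}.
We need an $\eta$-Lipschitz function that follows $\ip vx$ on the support $D$ of $\nu$.
A natural candidate is a Lipschitz envelope, as in McShane's extension theorem~\cite{M34}, with a penalty for unlikely points:
\begin{equation}\label{eq:envelope}
P_v(x)=\max_{y\in D}\Big(\ip vy-\eta\|x-y\|_1-\frac2\eta\ln\frac1{\nu(y)}\Big)\qquad(v,x\in Q_n).
\end{equation}
This is too crude, since its error can grow linearly with $H$ and we need $\sqrt H$.
However, for random $v$ the error is concentrated around its mean, and the error for $-v$ has the same mean.
We cancel the two means by setting
\[
g_v=\frac{P_v-P_{-v}}2 .
\]
Each $P_v$ is a maximum of $\eta$-Lipschitz functions, so $P_v$ and $g_v$ are $\eta$-Lipschitz.

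Before proving the theorem, we show that the maximum in Eq.~\eqref{eq:envelope} is usually attained near $x$.

\begin{claim}\label{claim:local}
Fix $x\in D$, and for each $v\in Q_n$ let $y_v$ attain the maximum in Eq.~\eqref{eq:envelope}.
For uniform $v$,
\[
\E_v[d(x,y_v)]\le\frac2{\eta^2}\ln\frac1{\nu(x)}.
\]
\end{claim}
\begin{proof}
Comparing $y_v$ with the competitor $y=x$ and multiplying by $\eta/2$ gives
\begin{equation}\label{eq:optimal}
\frac\eta2\ip v{y_v-x}\ge\eta^2d(x,y_v)+\ln\frac{\nu(x)}{\nu(y_v)}.
\end{equation}
Let
\[
\Xi(v)=\sum_{y\in D}\nu(y)\exp\Big(\frac\eta2\ip v{y-x}-\frac{\eta^2}2d(x,y)\Big).
\]
For fixed $y$ we have $\E_v[\exp(\frac\eta2\ip v{y-x})]=(\cosh\eta)^{d(x,y)}\le e^{\eta^2d(x,y)/2}$, so $\E_v[\Xi(v)]\le1$.
Keeping only the term $y=y_v$ and using Eq.~\eqref{eq:optimal} gives $\Xi(v)\ge\nu(x)e^{\eta^2d(x,y_v)/2}$.
Thus $\E_v[e^{\eta^2d(x,y_v)/2}]\le1/\nu(x)$, and Jensen's inequality finishes the proof.
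\end{proof}

We now use a standard method for bounding the variance of a maximum~\cite[Chapter 3]{BLM13}: only the coordinates used by the maximizer can decrease it.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $x\in D$ and let
\[
U(v)=P_v(x)-\ip vx=\max_{y\in D}\Big(\ip v{y-x}-\eta\|x-y\|_1-\frac2\eta\ln\frac1{\nu(y)}\Big).
\]
Using $y_v$ as a competitor in the maximum for $v^{\oplus i}$, we get
\[
U(v)-U(v^{\oplus i})\le2|(y_v)_i-x_i|.
\]
The right-hand side is $4$ for $d(x,y_v)$ values of $i$ and is $0$ for the others.
By Eq.~\eqref{eq:es} and Claim~\ref{claim:local},
\[
\Var U(v)\le8\,\E_v[d(x,y_v)]\le\frac{16}{\eta^2}\ln\frac1{\nu(x)}.
\]
Next,
\[
g_v(x)-\ip vx=\frac{U(v)-U(-v)}2=\frac{(U(v)-\E U)-(U(-v)-\E U)}2 .
\]
Since $-v$ is also uniform, the second moment of the right-hand side is at most $\Var U(v)$.
Averaging over $x$ with weights $\nu(x)$ gives
\[
\E_v\E_\eps\big[(\ip v\eps-g_v(\eps))^2\big]\le\frac{16H}{\eta^2}.
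\]
So some $v$ satisfies the first assertion with $g=g_v$.
The second assertion follows from Claim~\ref{claim:pigeon} with $a=2$, because adding a constant to $g$ keeps it $\eta$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sperner}]
Encode $A\subseteq[n]$ by the point $x\in Q_n$ with $x_i=1$ exactly when $i\in A$, and let $\eps$ be uniform on $\mathcal F$.
Theorem~\ref{thm:lower} with $\eta=1/2$ gives $v$ and $g$ such that $F(x)=\ip vx-g(x)$ satisfies $\E[F(\eps)^2]\le64\ln N$.
Let $T=\{i:v_i=-1\}$, so that $A\triangle T=\{i:x_i=v_i\}$.
Adding one element to this set increases $F$ by at least $1$.
Hence the sets $A\triangle T$ with $F(x)\in[t,t+1)$ form an antichain, and we apply Claim~\ref{claim:pigeon} with $a=1$.
\end{proof}

\begin{remark}
The $O(n^{-3/2})$ bound of S\'ark\"ozy and Szemer\'edi for distinct coefficients also has a combinatorial form.
Gunby, He, Narayanan and Spiro~\cite{GHNS23} proved that an antichain with pairwise Hamming distances at least $3$ has density $O(n^{-3/2})$ in the cube.
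The cosets of a shortened Hamming code split the cube into at most $2n$ codes of distance $3$.
So by Corollary~\ref{cor:sperner}, a family that obeys this density bound in every translate must again have $2^{\Omega(n)}$ members.
\end{remark}

\section{The case of fixed targets}

Call a hyperplane $\{x:\ip vx=t\}$ \emph{skew} if every $v_i$ is nonzero.
By rescaling $v$, every skew hyperplane has probability at most $\rho_0(\eps)$.
We find one heavy skew hyperplane when the support has small dimension, and another when it has large dimension.
Both come from the following observation, in which $e_1,\ldots,e_n$ is the standard basis.

\begin{claim}\label{claim:generic}
For every subspace $V\subseteq\R^n$ there is $w\in V^\perp$ such that $w_i\ne0$ exactly when $e_i\notin V$.
\end{claim}
\begin{proof}
The equation $w_i=0$ holds on all of $V^\perp$ if $e_i\in V$, and defines a proper subspace of $V^\perp$ otherwise.
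A real vector space is not a finite union of proper subspaces.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $p=\rho_0(\eps)$ and $D'=\{x:\nu(x)\ge1/(2N)\}$, so that $\nu(D')\ge1/2$.
Let $V$ be the span of the differences of points of $D'$, let $r=\dim V$, and let $I=\{i:e_i\in V\}$.
Then $|I|\le r$.

Take $w$ from Claim~\ref{claim:generic}, and let $\sigma$ have independent uniform signs on $I$ and zeros elsewhere.
All coordinates of $w+\sigma$ are nonzero, and $\ip wx$ is constant on $D'$.
For each $x$, Eq.~\eqref{eq:binom} shows that $\ip\sigma x$ takes the value $|I|\bmod 2$ with probability at least $1/\sqrt{2(r+1)}$.
Averaging over $\sigma$, we obtain
\begin{equation}\label{eq:lowdim}
p\ge\frac1{\sqrt{8(r+1)}}.
\end{equation}

Now choose affinely independent points $x^0,\ldots,x^r\in D'$.
For $i\in I$ there is a unique representation $e_i=\sum_kc_{ik}x^k$ with $\sum_kc_{ik}=0$.
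At least two of its coefficients are nonzero; pick two and join their indices by an edge.
This gives a graph with $r+1$ vertices and at most $r$ edges.
By Tur\'an's theorem it has an independent set $K$ of size at least $(r+1)/3$.
The span of the differences of the points $x^k$, $k\in K$, contains no $e_i$.
For $i\in I$ this follows from uniqueness, and for $i\notin I$ it holds because the span lies in $V$.
By Claim~\ref{claim:generic}, these points lie on a skew hyperplane.
Hence $p\ge(r+1)/(6N)$, and multiplying by the square of Eq.~\eqref{eq:lowdim} gives $p^3\ge1/(48N)$.

For the converse we use the relative deviation inequality of Vapnik and Chervonenkis~\cite[Theorem 5.1]{BBL05}.
Let $\hat\mu$ be the empirical measure of $N$ independent samples from $\mu$, and consider a class of sets that cuts out at most $\Pi$ subsets of any $2N$ points.
The inequality says that with probability at least $1/2$, every set $A$ in the class satisfies
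\[
\hat\mu(A)-\mu(A)\le2\sqrt{\hat\mu(A)\ln(8\Pi)/N},
\]
and therefore $\hat\mu(A)\le2\mu(A)+4\ln(8\Pi)/N$.
A slab $\{x:|\ip vx-x_0|\le1\}$ is an intersection of two halfspaces, so the Sauer-Shelah lemma lets us take $\Pi=(2N+1)^{2(n+1)}$.
With $\mu$ uniform on $Q_n$ and $N=\lceil n^{3/2}\ln n\rceil$, the result follows from Eq.~\eqref{eq:uniform}.
\end{proof}

\section{A pseudorandom generator for moving targets}

In this section we prove Theorem~\ref{thm:prg}.
As in generators for halfspaces~\cite{MZ13,GKM18}, we begin by hashing the coordinates into blocks.
Our blocks have size $b\approx\eta^{-2}$, and we spend one random bit on each, which decides whether the whole block is negated.
Negating a block typically moves the sum by $\Omega(\sqrt b)$ and moves the target by at most $2\eta b$, so Lemma~\ref{lem:erdos} gives the bound $O(\sqrt{b/n})$.
We recover the missing factor $1/\sqrt b$ from $O(\log\log b)$ smaller groups of coordinates, which we call levels.

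We cannot afford to lose a constant factor at each level.
The following lemma, proved in Appendix~\ref{app:bell}, avoids this because the coefficient of $u$ in its bound on the mass is exactly $1$.

\begin{lemma}\label{lem:bell}
Let $S=X_1v_1+\cdots+X_kv_k$, where $X$ is uniform on $Q_k$ and $0<A\le|v_i|\le B$ for all $i$.
For every bell $\Psi$ of height $h$ and mass $u$, there is a bell $\Psi'$ such that $\E[\Psi(\theta+S)]\le\Psi'(\theta)$ for all $\theta\in\R$, and
\[
\Psi'(0)\le\frac{h+u/(2A)}{\sqrt{k+1}},\qquad \int_\R\Psi'\le u+4Bh.
\]
\end{lemma}

We also need a standard fact about pairwise independent sampling.

\begin{claim}\label{claim:sample}
Let $\hat\mu$ be the empirical measure of $k^3$ pairwise independent samples from a finitely supported distribution $\mu$ on $\R$.
Then $\E[\sup_I|\hat\mu(I)-\mu(I)|]\le4/k$, where $I$ ranges over intervals.
\end{claim}
\begin{proof}
For $1\le i<k$ let $x_i$ be the least $x$ with $\mu((-\infty,x])\ge i/k$.
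Consider the at most $2k$ sets $\emptyset$, $\R$, $(-\infty,x_i)$ and $(-\infty,x_i]$.
On each of them $\hat\mu-\mu$ has mean $0$ and variance at most $1/(4k^3)$, so the largest of these errors has expectation at most $\sqrt{2k/(4k^3)}\le1/k$.
Every left half-line lies between two of these sets whose $\mu$-measures differ by at most $1/k$.
Finally, an interval is a difference of two left half-lines.
\end{proof}

We now describe the construction.
We may assume that $n$ is prime.
Otherwise we use a prime number of coordinates between $n/2$ and $n$, set the other signs to $1$, and absorb their contribution into $g$.
Let
\[
b=\Big\lfloor\min\Big(\frac1{400\eta^2},\frac n{100}\Big)\Big\rfloor,
\]
where the first term is infinite if $\eta=0$.
If $b\le256$, then $n=O(\eta^2n+1)$, and by Eq.~\eqref{eq:uniform} we can output a uniform point.
So assume $b>256$, and note that $n/b=O(\eta^2n+1)$.

Let $\tau_1=b^{-1/2}$ and $\tau_{j+1}=\tau_j^{3/4}$, and let $J$ be the first index with $\tau_J\ge1/16$.
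Then $2\le J=O(\log\log b)$, and
\begin{equation}\label{eq:tau}
\tau_J\le1/8,\qquad\tau_{j+1}\ge2\tau_j\ \ (j<J),\qquad\sum_{j=1}^J\log(1/\tau_j)\le2\log b.
\end{equation}
Set
\[
r_j=\lceil b\tau_j\rceil,\qquad q_j=\lceil n/r_j\rceil^3,\qquad M=\lfloor n/b\rfloor-1.
\]
We have $\sqrt b\le r_j\le2b\tau_j$, $\sum_jr_j\le b/2$ and $M\ge n/(2b)$.

Let $\Gamma:\{0,1\}^s\to Q_n$ be a generator that gives every halfspace its uniform probability up to an additive error of $1/n$.
There are $2^{O(n^2)}$ halfspaces on $Q_n$, so by Hoeffding's inequality and a union bound, such a $\Gamma$ exists with $s=O(\log n)$.
By~\cite[Corollary 1.2]{GKM18}, there is an explicit one with $s=O(\log n(\log\log n)^2)$.
By padding the seed, assume $2^s\ge n^3$.

The generator makes the following independent choices.
\begin{enumerate}
\item It picks a uniform invertible affine map $\pi$ of the integers modulo $n$.
The \emph{levels} $R_1,\ldots,R_J$ and the \emph{blocks} $B_1,\ldots,B_M$ are the images under $\pi$ of fixed disjoint subsets of $[n]$, with $|R_j|=r_j$ and $|B_\ell|=b$.
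\item It picks uniform $\alpha,\beta$ in the field with $2^s$ elements and sets $Z^t=\Gamma(\alpha+t\beta)$, where $t=1,\ldots,n^3$ are identified with distinct field elements.
These strings are pairwise independent outputs of $\Gamma$, and we write $Z$ for the whole sequence.
\item It picks uniform indices $t_j\in[q_j]$ for $j\le J$, and a uniform $y\in Q_M$.
\end{enumerate}
Its output is
\[
\eps_i=\begin{cases}Z^{t_j}_i&\text{if }i\in R_j,\\ y_\ell Z^\ell_i&\text{if }i\in B_\ell,\\ 1&\text{otherwise.}\end{cases}
\]
It is explicit if $\Gamma$ is.
By Eq.~\eqref{eq:tau}, its seed length is $2s+O(\log n+n/b+J\log(n/b))$.
Since $J\log(n/b)\le J^2+\log^2(n/b)=O(\log n+n/b)$, this is $2s+O(\eta^2n+\log n)$, as required.

For the analysis, fix $v$ with all $|v_i|\ge1$ and an $\eta$-Lipschitz $g$, and let $F=\ip v\eps-g(\eps)$.
The coefficients may have very different sizes, so we let each level use larger coefficients than the one before.
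Let $p_1=1/8$ and $p_j=\tau_j^{1/4}/64$ for $2\le j\le J$, so that $\sum_jp_j\le1/4$ by Eq.~\eqref{eq:tau}.
Sort the coordinates by increasing $|v_i|$, and let $V_1,\ldots,V_J$ be consecutive runs at the start of this order, with $|V_j|=\lceil p_jn\rceil$.
Together they contain at most $n/4+J\le n/2$ coordinates.
Let $K_0=1$ and $K_j=\max_{i\in V_j}|v_i|$.
Then $K_{j-1}\le|v_i|\le K_j$ for $i\in V_j$, and at least $n/2$ coordinates are \emph{large}, meaning that $|v_i|\ge K_J$.

Let $m_0=1$ and $m_j=p_jr_j/2$.
Then $m_1\ge\sqrt b/16$, and $m_j\ge b\tau_j^{5/4}/128$ for all $j\ge1$.
Hence $m_J\ge b/4096$, and by Eq.~\eqref{eq:tau},
\begin{equation}\label{eq:keysum}
\sum_{j=1}^J\frac{r_j}{\sqrt{m_{j-1}}}\le2\sqrt b+C\sqrt b\sum_{j=2}^J\tau_{j-1}^{3/4-5/8}\le C\sqrt b.
\end{equation}
Call $\pi$ \emph{balanced} if $|R_j\cap V_j|\ge m_j$ for all $1\le j\le J$.
Call the block $B_\ell$ \emph{heavy} if $a_\ell=\sum_{i\in B_\ell}v_iZ_i^\ell$ satisfies $|a_\ell|\ge K_J\sqrt b/10$, and let $L$ be the number of heavy blocks.

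\begin{claim}\label{claim:typical}
The map $\pi$ fails to be balanced with probability at most $C/\sqrt b$.
For every fixed $\pi$, balanced or not, $\E_Z[(L+1)^{-1/2}]\le C/\sqrt M$.
\end{claim}
\begin{proof}
The map $\pi$ sends any two distinct points to a uniform pair of distinct points.
So $|R_j\cap V_j|$ has mean at least $2m_j$ and variance at most its mean.
By Chebyshev's inequality it is less than $m_j$ with probability at most $2/m_j$.
The first assertion follows, since $1/m_1\le16/\sqrt b$ and
\[
\sum_{j=2}^J\frac1{m_j}\le\frac{C}{b\tau_2^{5/4}}=Cb^{-17/32}.
\]

Now fix $\pi$.
Fewer than $2b$ coordinates lie outside the blocks, so the blocks contain at least $n/2-2b\ge0.48Mb$ large coordinates.
Hence at least $M/4$ blocks contain at least $b/4$ large coordinates each.
For such a block, apply Lemma~\ref{lem:erdos} to its large coordinates with $a=2K_J$, and then replace uniform signs by the output of $\Gamma$.
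This shows that the block fails to be heavy with probability at most
\[
\frac{1+\sqrt b/10}{\sqrt{b/4}}+\frac2n\le\frac12 .
\]
Thus $L$ is a sum of pairwise independent indicators with mean at least $M/8$.
Chebyshev's inequality gives $\Pr[L<M/16]\le32/M$, so $\E_Z[(L+1)^{-1/2}]\le4/\sqrt M+32/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prg}]
It remains to bound $\Pr[|F|\le1]$.
We fix $\pi$ and $Z$, and average over them at the end.

Changing $y_\ell$ from $-1$ to $1$ adds $2a_\ell$ to $\ip v\eps$ and changes $g$ by at most $2\eta b\le\sqrt b/10$.
So with all other choices fixed, $F$ is a $(K_J\sqrt b/10)$-steep function of the $L$ signs $y_\ell$ of the heavy blocks.
By Lemma~\ref{lem:erdos},
\begin{equation}\label{eq:crude}
\Pr[|F|\le1\mid\pi,Z]\le\frac{C}{\sqrt{L+1}}.
\end{equation}

Now suppose that $\pi$ is balanced.
We remove the levels one at a time.
For $0\le j\le J$, let $\eps^{(j)}$ be $\eps$ with the coordinates in $R_1\cup\cdots\cup R_j$ overwritten by $1$, and let
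\[
F_j=\sum_{i\notin R_1\cup\cdots\cup R_j}v_i\eps_i-g(\eps^{(j)}).
\]
Thus $F_0=F$, and $F_j$ depends only on $y$ and $t_{j+1},\ldots,t_J$.
The sum $\hat S_j=\sum_{i\in R_j}v_i\eps_i$ depends only on $t_j$, and
\begin{equation}\label{eq:peel}
|F_{j-1}-F_j-\hat S_j|\le2\eta r_j.
\end{equation}
Let $X$ be uniform on $Q_n$ and independent of everything else, and put
\[
S_j=\sum_{i\in R_j\cap V_j}v_iX_i,\qquad W_j=\sum_{i\in R_j\setminus V_j}v_iX_i,\qquad Y_j=F_j+W_1+\cdots+W_j.
\]
Let $\delta_j=\sup_I|\Pr_{t_j}[\hat S_j\in I]-\Pr[S_j+W_j\in I]|$, where $I$ ranges over intervals.
By Claim~\ref{claim:sample} and the choice of $\Gamma$,
\begin{equation}\label{eq:delta}
\E_Z[\delta_j]\le\frac{4r_j}n+\frac2n\le\frac{6r_j}n.
\end{equation}

We define bells $\Psi_j$, of height $h_j$ and mass $u_j$, starting with $\Psi_0=\mathbf 1_{[-1,1]}$.
Given $\Psi_{j-1}$, widen each of its intervals by $2\eta r_j$ on both sides.
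This gives a bell $\Psi_{j-1}^+$ of height $h_{j-1}$ and mass $u_{j-1}+4\eta r_jh_{j-1}$.
Let $\Psi_j$ be the bell that Lemma~\ref{lem:bell} provides for $\Psi^+_{j-1}$ and $S_j$, with $A=K_{j-1}$ and $B=K_j$.
Then
\begin{align*}
\E[\Psi_{j-1}(Y_{j-1})]
&\le\E[\Psi_{j-1}^+(F_j+W_1+\cdots+W_{j-1}+\hat S_j)]\\
&\le\E[\Psi_{j-1}^+(Y_j+S_j)]+\delta_jh_{j-1}\\
&\le\E[\Psi_j(Y_j)]+\delta_jh_{j-1}.
\end{align*}
The first inequality uses Eq.~\eqref{eq:peel}.
The second replaces $\hat S_j$ by $S_j+W_j$, each of which is independent of the other summands.
The third averages over $S_j$, which is independent of $Y_j$.
Summing over $j$,
\begin{equation}\label{eq:hybrid}
\Pr[|F|\le1\mid\pi,Z]\le\E[\Psi_J(Y_J)]+\sum_{j=1}^J\delta_jh_{j-1}.
\end{equation}

We next bound the heights and masses.
Since $\pi$ is balanced, Lemma~\ref{lem:bell} gives
\[
u_j\le u_{j-1}+4(\eta r_j+K_j)h_{j-1},\qquad
\sqrt{m_j}\,h_j\le h_{j-1}+\frac{u_{j-1}+4\eta r_jh_{j-1}}{2K_{j-1}}.
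\]
Because $1\le K_{j-1}\le K_j$, induction on $j$ shows that $u_j\le\Lambda_jK_j$ and $h_j\le\Lambda_j/\sqrt{m_j}$, where
\[
\Lambda_0=2,\qquad\Lambda_j=\Lambda_{j-1}\Big(1+\frac{4(1+\eta r_j)}{\sqrt{m_{j-1}}}\Big).
\]
We have $1+\eta r_j\le2r_j/\sqrt b$, so Eq.~\eqref{eq:keysum} gives $\Lambda_J\le C$.
Therefore
\begin{equation}\label{eq:invariant}
u_j\le CK_j\qquad\text{and}\qquad h_j\le C/\sqrt{m_j}\qquad(0\le j\le J).
\end{equation}
For the same reason as $F$, the variable $Y_J$ is a $(K_J\sqrt b/10)$-steep function of the signs of the heavy blocks.
By Lemma~\ref{lem:erdos}, Eq.~\eqref{eq:invariant} and $m_J\ge b/4096$,
\[
\E[\Psi_J(Y_J)]\le\frac{h_J+10u_J/(K_J\sqrt b)}{\sqrt{L+1}}\le\frac C{\sqrt{b(L+1)}}.
\]

We now average Eq.~\eqref{eq:hybrid} over $Z$.
By Claim~\ref{claim:typical} and Eqs.~\eqref{eq:delta}, \eqref{eq:invariant} and~\eqref{eq:keysum}, every balanced $\pi$ satisfies
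\[
\Pr[|F|\le1\mid\pi]\le\frac C{\sqrt{bM}}+\frac Cn\sum_{j=1}^J\frac{r_j}{\sqrt{m_{j-1}}}\le\frac C{\sqrt{bM}}+\frac{C\sqrt b}n.
\]
By Eq.~\eqref{eq:crude} and both parts of Claim~\ref{claim:typical}, the maps $\pi$ that are not balanced contribute at most $C/\sqrt{bM}$ in total.
Since $bM\ge n/2$ and $b\le n$, we conclude that $\Pr[|F|\le1]\le C/\sqrt n$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:bell}}\label{app:bell}

We first show that moving an interval towards the origin cannot decrease its probability, provided that we also widen it slightly.
The proof is a form of the reflection principle.
Keller and Klein~\cite{KK22} use the same operation of negating a prefix to compare intervals for Rademacher sums.

\begin{claim}\label{claim:reflect}
Let $S$ be as in Lemma~\ref{lem:bell}.
If $w\ge0$ and $|t|\le|\theta|$, then
\[
\Pr[|S-\theta|\le w]\le\Pr[|S-t|\le w+2B].
\]
\end{claim}
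\begin{proof}
Since $S$ is symmetric, we may assume $0\le t\le\theta$.
We construct an injection from the first event into the second.
A sign vector with $\theta-w\le S\le t+w$ lies in both events, and we map it to itself.

Any other vector in the first event satisfies $S>t+w$ and $\theta-w\le S\le\theta+w$.
Let $a=\max(2w,\theta-t)$.
We claim that
\[
S>a/2\qquad\text{and}\qquad S-a\ge t-w.
\]
If $a=2w$, both follow from $S>t+w$.
If $a=\theta-t>2w$, both follow from $S\ge\theta-w$.

Negate the signs in the shortest prefix whose partial sum exceeds $a/2$.
In the new vector, this prefix is the shortest one whose partial sum is below $-a/2$, so the operation is injective.
The prefix had sum in $(a/2,a/2+B]$, so the new total $S'$ satisfies
\[
t-w-2B\le S-a-2B\le S'<S-a\le\theta+w-a=\min(\theta-w,\,t+w).
\]
Thus the new vector lies in the second event.
Since $S'<\theta-w$, it is not one of the vectors mapped to themselves.
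\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bell}]
Both bounds are linear in $\Psi$, so it suffices to treat $\Psi=\mathbf 1_{[-w,w]}$, which has $h=1$ and $u=2w$.
By symmetry of $S$, we have $\E[\Psi(\theta+S)]=\Pr[|S-\theta|\le w]$.
Define
\[
\Psi'(t)=\max_{|\theta|\ge|t|}\Pr[|S-\theta|\le w].
\]
The function $\theta\mapsto\Pr[|S-\theta|\le w]$ takes finitely many values, and for each $c>0$ the set where it is at least $c$ is compact.
Hence $\Psi'$ takes finitely many values and each nonempty set $\{\Psi'\ge c\}$ is a closed interval centered at $0$, so $\Psi'$ is a bell.
Since $S$ is $2A$-steep, Lemma~\ref{lem:erdos} gives $\Psi'(0)\le(1+w/A)/\sqrt{k+1}$.
Finally, by Claim~\ref{claim:reflect},
\[
\int_\R\Psi'(t)\,dt\le\int_\R\Pr[|S-t|\le w+2B]\,dt=2w+4B.\qedhere
\]
\end{proof}

\end{document}
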